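# When Can Removing Boundedly Many Records Reduce Differential Training Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential training privacy (DTP) scores a training record by how much a classifier's predictions change when the record is left out. Removing the records with the highest scores is an unreliable remedy, because other records take their place. We ask what removal can achieve when the data owner chooses a distribution over the ways of removing at most $\lambda$ records and averages the retrained models.

We show that the smallest change in averaged predictions that can be guaranteed for all training algorithms with a given model class equals an extremal quantity on finite graphs. Three results follow. First, take any fixed architecture built from arithmetic, comparisons and exponentials, with predicted probabilities bounded away from zero. For every $\epsilon>0$, some fixed $\lambda$ gives DTP at most $\epsilon$ on every training set. Our bound on $\lambda$ is enormous, but it does not depend on the training algorithm, the number of records, or the size and precision of the weights. Second, for softmax classifiers the achievable DTP is at most eight times the sequential Rademacher complexity of the scores at horizon $\lambda$. For linear and kernel models of norm at most $B$ on features of norm at most one, this gives the optimal rate $B/\sqrt\lambda$. Third, there is a training algorithm with a model class of VC dimension at most $8$ for which no $\lambda$ brings DTP below $1$ on all training sets. Our positive results prove that removal rules exist. They do not give efficient algorithms.

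## 1 Introduction

A classifier that answers public queries can reveal which records it was trained on [20]. Long, Bindschaedler and Gunter [15] proposed to measure this risk by retraining without a record and taking the largest change in log-probability over all queries. They called the measure differential training privacy, and advised against publishing a classifier whose DTP exceeds $1$.

This advice leaves open what the owner of such a classifier should do. Long et al. tried removing the riskiest records. In their experiment the first removal lowered the maximum DTP from $3.09$ to $0.65$, and the second raised it to about $3$ again. They left the reduction of DTP as an open problem. Carlini et al. [8] later found the same behavior in neural networks and named it the privacy onion effect: removing one layer of vulnerable records exposes the next.

These experiments concern particular ways of choosing the records. In this paper we study all ways at once. The owner keeps the training algorithm unchanged and picks a distribution over the subsets of the training set that omit at most $\lambda$ records. The owner then releases the average of the retrained models, or one of them at random. The distribution is fixed before any query is seen. The resulting procedure must have low DTP for every training set, every record and every query.

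It is not clear that a $\lambda$ independent of the size of the training set can work. A single real weight can encode the whole training set, so we cannot argue that the model contains little information. Thresholds on the real line already cannot be learned with differential privacy [2]. Different queries may also call for different removals.

We prove that a bounded $\lambda$ nevertheless suffices for the usual parametric models. One might expect their finite VC dimension to be the reason, but we show that finite VC dimension is not enough.

***Contributions.*** Theorem 4.4 expresses the best guarantee that removal can give for a model class as a quantity on finite graphs, which we call drift. We use it to prove the following.

- **Fixed architectures.** Suppose the predicted probabilities are defined by a fixed formula in arithmetic, comparisons and exponentials, and are bounded away from zero. Then boundedly many removals give DTP at most $\epsilon$, whatever the training algorithm (Theorem 5.1 and Corollary 5.2). We assume no convexity, continuity or bound on the weights. The bound on $\lambda$ is an iterated exponential.
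- **Norm-bounded models.** When class scores are averaged, DTP is bounded by the complexity measure that governs online regret (Theorem 5.3). For linear and kernel models of norm at most $B$ on features of norm at most one, $\lceil 64B^2/\epsilon^2\rceil$ removals suffice in any dimension. This order is necessary for norm-constrained logistic regression (Corollary 5.4).
- **A counterexample.** For one training algorithm with a model class of VC dimension at most $8$, every rule with bounded $\lambda$ leaves some training set with DTP above $1$. Querying the record itself exposes it (Theorem 5.5).
- **Multiple queries.** Consider releasing one sampled binary classifier to an adversary with $k$ adaptive label queries. For any fixed bound on the advantage, $O(\log k)$ removals suffice if the model class has finite Littlestone dimension. Otherwise some training algorithm requires $\Omega(k)$ (Theorem 6.2).

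## 2 Problem Statement

A data owner holds a training set and a training algorithm, which we call the learner. The owner may run the learner on large subsets of the training set. The adversary knows the learner and the owner's procedure, may know every other record, and has black-box access to the release. We ask: *For which model classes can boundedly many removals protect every record? How many removals are needed?*

***Notations.*** A record has a feature $x\in X$ and a label $y$ in a finite set $Y$. It may also carry an identifier, and there are infinitely many possible records. Training sets are finite sets of records. Distinct training sets $T,T'$ are *neighbors* if $|T\setminus T'|\le1$ and $|T'\setminus T|\le1$.

A learner $\mathcal A$ is any map from training sets to a model class $\mathcal M$. If training is randomized, we fix its seed. A model $c$ predicts probabilities $p_c(y\mid x)$. For an integer $\lambda\ge1$, let
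$$N_\lambda(T)=\{U\subseteq T:\ |T\setminus U|\le\lambda\}.$$
A *$\lambda$-removal rule* assigns to every $T$ a distribution on $N_\lambda(T)$. We write $\pi_T$ for the resulting distribution of $\mathcal A(U)$, and $\pi_Tq$ for the mean of a function $q$ under it. The rule may depend on the learner.

We consider three releases.

- The *sampled model* is one draw $c\sim\pi_T$.
- The *probability ensemble* predicts $\mathbb E_{c\sim\pi_T}\,p_c(y\mid x)$.
- If $p_c$ is the softmax of scores $s_c(y\mid x)$, the *score ensemble* predicts the softmax of $\mathbb E_{c\sim\pi_T}\,s_c(y\mid x)$.

Each ensemble is a deterministic function of $T$, so it is itself a learner. Its DTP refers to the whole procedure, with the rule applied afresh when a record is left out.

## 3 Background on DTP and Model Complexity

***DTP.*** For $t\in T$, the metric of [15] is
$$\mathrm{DTP}_{\mathcal A,T}(t)=\sup_{x,y}\left|\ln\frac{p_{\mathcal A(T)}(y\mid x)}{p_{\mathcal A(T\setminus\{t\})}(y\mid x)}\right|.$$
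Pointwise DTP (PDTP) restricts $x$ to the feature of $t$, which corresponds to a *direct* attack. The experiments in [15] bin the predictions so that none is below $0.005$. We call such a lower bound a *floor*.

***Sequential Complexity.*** Let $\mathcal Q$ be a uniformly bounded family of real functions on $\mathcal M$. Its sequential Rademacher complexity [18] is
$$\mathfrak R_m(\mathcal Q)=\sup\ \mathbb E\,\sup_{c\in\mathcal M}\frac1m\sum_{i=1}^m\sigma_iq_i(c).$$
Here the $\sigma_i$ are independent uniform signs. The outer supremum is over all ways of choosing $q_i\in\mathcal Q$ as a function of $\sigma_1,\dots,\sigma_{i-1}$. Adding the negatives of the functions to $\mathcal Q$ does not change $\mathfrak R_m$, since a sign can be absorbed into $\sigma_i$.

**Fact 3.1** (Sequential symmetrization [19]). *Let $b_1,\dots,b_m$ be an adapted random sequence taking finitely many values in $\mathcal Q\cup-\mathcal Q$. Then*
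$$\mathbb E\sup_{c\in\mathcal M}\sum_{i=1}^m\big(\mathbb E[b_i(c)\mid\text{past}]-b_i(c)\big)\le2m\,\mathfrak R_m(\mathcal Q).$$

The *Littlestone dimension* of a class of binary classifiers is the largest depth of a complete binary tree of queries in which every root-to-leaf sequence of answers is given by some classifier. If it equals $d$, a deterministic online algorithm makes at most $d$ mistakes on any sequence labeled by a member of the class [14].

***Definable Families.*** A family of subsets of $\mathbb R^W$ is *definable* if its members are the sets $S_a=\{\theta:\Phi(\theta,a)\}$. Here $a$ is a real vector and $\Phi$ is one first-order formula over the reals in $+$, $\times$, $<$, $\exp$ and real constants. A function is definable if its graph is. A finite union of definable families is a definable family.

By Wilkie's theorem this structure is o-minimal [25]. We use two standard consequences [10].

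**Fact 3.2.** *(a) In a definable family of subsets of $\mathbb R$, the number of boundary points of a member is bounded. (b) Every definable family has finite VC dimension.*

## 4 Measuring What Removal Can Achieve

### 4.1 Understanding Removal Rules

Two simple kinds of rule fail, even when the learner only chooses between two very different models.

The first kind picks a single subset. Suppose the learner chooses its model by the majority label. Start with many records labeled $0$ and insert records labeled $1$ one at a time. At some insertion the release must switch completely.

The second kind ignores the learner, as bagging does. Under any distribution on $N_\lambda(T)$, some record is removed with probability at most $\lambda/|T|$. A learner that chooses its model by the presence of this record exposes it.

A useful rule must therefore both mix and adapt. We measure its success against a family of tests.

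**Definition 4.1** (Gap). Let $\mathcal Q$ be a uniformly bounded family of functions $q:\mathcal M\to\mathbb R$, called *tests*. The *gap* of a rule is the supremum of $|\pi_Tq-\pi_{T'}q|$ over neighbors $T,T'$ and $q\in\mathcal Q$. Define
$$\rho_\lambda(\mathcal Q)=\sup_{\text{learners}}\ \inf_{\lambda\text{-removal rules}}\ \text{gap}.$$
We call $\mathcal Q$ *reducible* if $\rho_\lambda(\mathcal Q)\to0$ as $\lambda\to\infty$.

**Proposition 4.2.** *Suppose a rule has gap at most $g$.*

*(a) If the tests are the probabilities $p_c(y\mid x)$ and these have floor $\beta>0$, the probability ensemble has DTP at most $g/\beta$.*

*(b) If the tests are the scores $s_c(y\mid x)$, the score ensemble has DTP at most $2g$.*

*(c) If the tests are the binary outputs of a family of attacks, then no such attack on the sampled model, and no mixture of them, distinguishes neighbors with advantage above $g$. If $T$ is a uniformly random half of a known candidate set, as in [15], their accuracy on every target is at most $(1+g)/2$.*

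*Proof.* See Appendix A.

### 4.2 Drift

The next definition mentions neither learners nor training sets.

**Definition 4.3** (Drift). A *test graph* is a finite directed multigraph $\Gamma=(V,E)$ with $E\ne\emptyset$ and no loops or isolated vertices. Each edge $e$ carries a test $q_e\in\mathcal Q$, and each vertex $v$ carries a finite nonempty list $L(v)\subseteq\mathcal M$. Degrees, distances and connectivity ignore directions.

The graph is *$\lambda$-coherent* if the lists of every connected set of at most $\lambda+1$ vertices have a common model. Its *drift* is
$$\operatorname{drift}(\Gamma)=\min_{(c_v\in L(v))_{v\in V}}\ \frac1{|E|}\sum_{e=(u,v)\in E}\big(q_e(c_u)-q_e(c_v)\big).$$

In a coherent graph, any small connected region can use one model throughout, which makes its edges contribute zero. Large drift means that these local choices cannot be combined.

**Theorem 4.4.** *$\rho_\lambda(\mathcal Q)$ equals the supremum of the drift over all $\lambda$-coherent test graphs. Moreover, one rule achieves gap at most $\rho_\lambda(\mathcal Q)$ for all learners. On input $T$, it uses the learner only through the models $\mathcal A(U)$ with $U\in N_\lambda(T)$.*

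*Proof.* See Appendix A.

The upper bound on $\rho_\lambda$ is a minimax argument. For the lower bound, a training set records which edges a walk has crossed an odd number of times. This is the $\mathbb Z_2$-homology cover of the graph, which Arzhantseva, Guentner and Špakula used in coarse geometry [3].

## 5 Case Studies

We now bound the drift for three kinds of model class. Table 1 summarizes the outcome.

**Table 1: Removals that give DTP at most $\epsilon$ for every learner and training set.**

| Model class | Ensemble | Removals |
|---|---|---|
| Fixed definable architecture with a floor, arbitrary real weights | Probability | Bounded |
| Linear or kernel, norm $\le B$, feature norm $\le1$, $\epsilon\le B$ | Score | $\Theta(B^2/\epsilon^2)$ in the worst case |
| Binary networks of fixed depth and $\ell_1$ bound, $m$ bounded inputs, any width (Section 5.2) | Score | $\tilde O(\ln(2m)/\epsilon^2)$ |
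| A class of VC dimension $\le8$, with $\epsilon=1$ | Either | Unbounded |

### 5.1 Fixed Architectures

**Theorem 5.1.** *Let $\mathcal M\subseteq\mathbb R^W$, and let $\mathcal Q$ consist of the indicator functions of a definable family. Then $\mathcal Q$ is reducible.*

**Corollary 5.2.** *Let the features be real vectors of fixed dimension. Suppose that, for each label $y$, the probability $p_\theta(y\mid x)$ is a definable function of $(\theta,x)$ with floor $\beta>0$. For every $\epsilon>0$ there is a $\lambda$, depending only on $\epsilon$ and these functions, with the following property. Every learner has a $\lambda$-removal rule whose probability ensemble has DTP at most $\epsilon$ for all $T$ and all $t\in T$.*

*Proofs.* See Appendix A.

With clipped or binned outputs, the corollary covers logistic regression, linear and polynomial SVMs in fixed dimension, and decision trees of fixed size. It also covers every fixed network of ReLU, tanh, sigmoid and softmax units. The learner may be discontinuous, and may even be designed to leak.

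The proof has two steps. Finite VC dimension lets us replace a test graph by one of bounded degree. We then let each vertex borrow the model of a nearby vertex, so that the two ends of most edges agree on the edge's test.

With one parameter, each vertex borrows the largest parameter value within a common random radius. Adjacent vertices disagree about a given threshold for at most one radius. With several parameters there is no largest model. We first arrange, by induction, that nearby tests impose consistently ordered thresholds on the last parameter. A single model is then largest for all those thresholds at once.

### 5.2 Norm-Bounded Models

Each parameter costs an exponential in the preceding argument. A different argument gives bounds that can be polynomial and independent of the number of parameters.

**Theorem 5.3.** *For every uniformly bounded family of tests, $\rho_\lambda(\mathcal Q)\le4\,\mathfrak R_\lambda(\mathcal Q)$. In particular, if $\mathcal Q$ consists of the scores, every learner has a $\lambda$-removal rule whose score ensemble has DTP at most $8\,\mathfrak R_\lambda(\mathcal Q)$.*

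*Proof.* See Appendix A.

The proof runs a random walk for $\lambda$ steps on a test graph. Coherence gives one model that lies in every list along the walk. Its accumulated drift splits into a forward and a backward martingale. This decomposition is due to Lyons and Zheng [16], and was used in discrete form by Naor, Peres, Schramm and Sheffield [17].

***Linear and Kernel Models.*** For these models the score ensemble is a single model of the same class, obtained by averaging the parameters.

**Corollary 5.4.** *Let $s_\theta(y\mid x)=\langle\theta,\phi(x,y)\rangle$ in a Hilbert space, with $\|\theta\|\le B$ and $\|\phi(x,y)\|\le1$. Every learner has a $\lambda$-removal rule whose score ensemble has DTP at most $8B/\sqrt\lambda$.*

*Conversely, for norm-constrained logistic regression in dimension $2\lambda$, there are arbitrarily large training sets on which the score ensemble of every $\lambda$-removal rule gives some record PDTP at least $B/(4\sqrt\lambda)$.*

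*Proof.* See Appendix A.

***Neural Networks.*** Consider binary classifiers whose logit is a network of depth $D$ without biases, on inputs in $[-1,1]^m$. Let the activation be Lipschitz, take values in $[-1,1]$ and vanish at $0$. Let the weights entering each unit have $\ell_1$ norm at most $B$. Rakhlin, Sridharan and Tewari [18] show that
$$\mathfrak R_\lambda=O\Big(\ln^{3D/2}(e\lambda)\sqrt{\ln(2m)/\lambda}\Big),$$
with a constant depending on $D$, $B$ and the Lipschitz constant. Theorem 5.3 gives the entry in Table 1, which does not involve the width.

### 5.3 A VC Class for Which Removal Fails

In the next theorem, a binary classifier $h$ gives probability $0.9$ to the label $h(x)$. Its scores are its log-probabilities.

**Theorem 5.5.** *There are a class $\mathcal H$ of binary classifiers with VC dimension at most $8$ and a learner with outputs in $\mathcal H$ such that, for every $\lambda$ and every $\lambda$-removal rule:*

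*(a) Each of the two ensembles gives some record of some training set PDTP above $1.2$.*

*(b) Some two training sets that differ only in the label of one record are distinguished with advantage at least $0.95$ by one query to the sampled model, at that record's feature.*

*Proof.* See Appendix A.

The features are the edges of a regular graph of large girth. Each classifier points the nearby edges toward one vertex. At any vertex, every nearby classifier points almost all incident edges inward. In a finite graph, an edge cannot point inward at both ends, so the choices must conflict on most edges. This counting is familiar from the theory of amenability [6, 26].

## 6 Protections against Multiple Queries

Long et al. also asked how to bound an adversary who combines many queries. We treat a whole adaptive attack as one test. The release is now a single sampled model.

**Corollary 6.1.** *Let $p_\theta(y\mid x)$ be definable in $(\theta,x)$ for each $y$, and let the interface report only which of finitely many fixed intervals contains each probability. For every $k$ and $\eta>0$ there is a $\lambda$ such that every learner has a $\lambda$-removal rule under which all adaptive $k$-query attacks on the sampled model have advantage at most $\eta$.*

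For binary classifiers, the growth of $\lambda$ with $k$ is governed by online learnability.

**Theorem 6.2.** *Let $\mathcal M$ be a class of binary classifiers with Littlestone dimension $d$, and let $\mathcal Q_k$ consist of the outputs of all deterministic adaptive attacks with $k$ label queries.*

*(a) If $d<\infty$, then $\rho_\lambda(\mathcal Q_k)\le4\sqrt{2d\ln(\lambda k+1)/\lambda}$.*

*(b) If $d\ge k$, then $\rho_\lambda(\mathcal Q_k)\ge1-\lambda/k$.*

*Proofs.* See Appendix A.

For $1\le d<\infty$ and $\eta\in(0,1)$, advantage $\eta$ therefore costs $O(d\eta^{-2}\ln(2dk/\eta))$ removals. For $d=\infty$, some learner needs at least $(1-\eta)k$.

## 7 Related Work

The removal experiments of Long et al. [15] and Carlini et al. [8] show that discarding the most exposed records can fail. Our rules are stronger, since they mix over subsets. Theorem 5.5 shows that the onion effect can survive even these rules, and Corollaries 5.2 and 5.4 identify classes where it cannot.

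Soloff, Barber and Willett [21] prove that bagging stabilizes any learner with bounded predictions. Later work treats more general outputs [22] and more general ensembles [4]. The bagging guarantees are averages over the omitted record, whereas the DTP criterion concerns the worst record. Section 4.1 shows that weights chosen without looking at the learner can protect the worst record only by discarding most of the data.

Dwork and Feldman [11] and Dagan and Feldman [9] construct learners with stable or private predictions for every VC class. They are free to design the learner or to train on small subsamples. We keep the given learner and all but $\lambda$ of its records, and under this constraint finite VC dimension no longer suffices.

The closest work concerns privacy wrappers. Linder, Raskhodnikova, Smith and Steinke [13] privately release a real-valued black-box function with finite range, to within its range of values on $N_\lambda(T)$. Steinke and Steinke [23] study the number of evaluations needed. Afzali, Ashtiani and Smith [1] treat functions with values in $\mathbb R^d$ and output a point in the convex hull of the nearby values. These wrappers achieve differential privacy for a finite-dimensional answer. We obtain stability for an entire prediction function, with one distribution over subsets serving infinitely many queries. A scalar wrapper could be applied to each query separately, but its answers need not come from any one model or ensemble. Our one-parameter step is related to the maximum over subsets used in [13].

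## 8 Discussion

***Reducibility and Learnability.*** Take binary classifiers, with their labels as tests. Finite Littlestone dimension characterizes private learning [2, 7], and it implies reducibility by Theorem 6.2. The converse fails for thresholds, by Theorem 5.1.

Reducibility in turn implies finite VC dimension. Indeed, a learner can write the membership of $k$ records into the labels of $k$ shattered points, which forces a gap of $1-\lambda/k$. This converse fails by Theorem 5.5. Reducibility thus lies strictly between private learnability and learnability.

***Accuracy.*** Every model we use is the learner's own output on all but $\lambda$ records. Any loss that is convex in the averaged quantity is no larger for the ensemble than for its worst member. If the learner minimizes an empirical loss with values in $[0,1]$, every member has average loss on $T$ within $\lambda/|T|$ of the minimum. Guarantees that assume an independent sample need not carry over, because the removals depend on the data.

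***Difference from Differential Privacy.*** Our DTP bounds hold on all training sets. Sampling one label from an ensemble with DTP at most $\epsilon$ is therefore $\epsilon$-differentially private under insertion or deletion of a record. We do not protect the parameters. If one real weight encodes $U$, an adversary who reads it has advantage at least $1-\lambda/|T|$ on some record under every rule.

## 9 Open Questions

***Computation.*** Our rules come from minimax and compactness arguments, and may inspect all the models trained on $N_\lambda(T)$. For which learners can a good rule be computed efficiently?

***Dependence on the Architecture.*** We do not know whether the iterated exponential in Theorem 5.1 is necessary. Do polynomially many removals in $W$ and $1/\epsilon$ suffice for halfspaces in $\mathbb R^W$ without a margin?

## 10 Conclusions

Whether bounded removal can reduce DTP for all learners depends on the model class. With averaging, it can for every fixed definable architecture with a floor, and at the optimal rate for norm-bounded linear models. For a class of constant VC dimension it can fail, however the records are chosen.

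## A Proofs

Each edge $e=(u,v)$ of a test graph has two *half-edges*. The half-edge $h$ at $u$ carries the signed test $b_h=q_e$, and the opposite half-edge $\bar h$ at $v$ carries $b_{\bar h}=-q_e$. Let $D_v(c)$ be the average of $b_h(c)$ over the half-edges at $v$. If $v$ is drawn with probability proportional to its degree, then
$$\operatorname{drift}(\Gamma)=2\,\mathbb E_v\min_{c\in L(v)}D_v(c).\tag{1}$$
We write $\mathrm{Ball}(u,r)$ for the set of vertices within distance $r$ of $u$.

### Proof of Proposition 4.2

For (a), two numbers that are at least $\beta$ and differ by at most $g$ have logarithms within $g/\beta$. For (b), each score changes by at most $g$, and so does the logarithm of the softmax normalizer.

The first claim in (c) is the definition of the gap, averaged over the attack's coins. For the second, take a uniform half containing the target and swap the target for a uniform candidate outside it. The result is a neighbor, and it is a uniform half without the target. The true and false positive rates therefore differ by at most $g$. ∎

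### Proof of Theorem 4.4

Let $\delta$ be the supremum of the drift over $\lambda$-coherent test graphs.

*Upper bound.* A *view* is a pair $(T,f)$ with $f:N_\lambda(T)\to\mathcal M$. Its list is the image of $f$. Two views are adjacent if their training sets are neighbors and their maps agree wherever both are defined. A learner produces adjacent views on neighboring training sets.

Take a connected set of at most $\lambda+1$ views, and let $U$ be the intersection of their training sets. Root a spanning tree at any one of them, $(T,f)$. Each record of $T\setminus U$ is lost along some edge directed away from the root, and each edge loses at most one record. Hence $U\in N_\lambda(T)$. All the maps are thus defined at $U$, and by connectivity they agree there. So the lists have a common model.

We want a distribution $\pi_v$ on the list of every view $v$ such that
$$\pi_uq-\pi_vq\le\delta\quad\text{for all ordered adjacent pairs }(u,v)\text{ and all }q\in\mathcal Q.$$
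These are closed conditions on a product of finite-dimensional simplices. By compactness it suffices to satisfy any finite set of them.

Suppose some finite set cannot be satisfied. By the minimax theorem, there is a distribution on its triples $(u,v,q)$ such that $\mathbb E[q(c_u)-q(c_v)]>\delta$ for every choice of models from the lists. There are finitely many choices, so we may take the probabilities to be rational. Clearing denominators turns the triples into the edges of a test graph with drift above $\delta$. This graph is $\lambda$-coherent by the previous paragraph, a contradiction.

Finally, choose for each model in the list of $(T,f)$ one preimage in $N_\lambda(T)$. This turns the distributions into a removal rule that depends only on the view.

*Lower bound.* Let $\Gamma$ be $\lambda$-coherent. Its drift is a weighted average over its components, so we may assume that it is connected. Fix a vertex $o$. Call $F\subseteq E$ *admissible* if the set of odd-degree vertices of $(V,F)$ is $\{o\}\triangle\{v\}$ for some vertex $v$, and write $v=v(F)$. Every vertex arises in this way, from a path. If $e$ joins $u$ and $v$, then $F\mapsto F\triangle\{e\}$ is a bijection from the admissible sets with $v(F)=u$ to those with $v(F)=v$.

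Choose distinct records $t_{e,0},t_{e,1}$ for all edges. For admissible $F$, put
$$T_F=\{t_{e,1}:e\in F\}\cup\{t_{e,0}:e\notin F\}.$$
Suppose $U\in N_\lambda(T_F)$. Let $I$ be the set of edges with no record in $U$, so $|I|\le\lambda$. If also $U\in N_\lambda(T_{F'})$, then $F\triangle F'\subseteq I$. The odd-degree vertices of $F\triangle F'$ are $\{v(F)\}\triangle\{v(F')\}$, so $v(F)$ and $v(F')$ lie in the same component of $(V,I)$.

That component has at most $\lambda+1$ vertices. Define $\mathcal A(U)$ to be a model common to its lists, and define $\mathcal A$ arbitrarily on all other sets. Under any rule, $\pi_{T_F}$ is then supported on $L(v(F))$.

Let $\bar\pi_v$ be the average of $\pi_{T_F}$ over admissible $F$ with $v(F)=v$. Draw a uniform edge $e=(u,v)$, and then a uniform $F$ with $v(F)=u$. The sets $T_F$ and $T_{F\triangle\{e\}}$ are neighbors, and
$$\mathbb E\big[\pi_{T_F}q_e-\pi_{T_{F\triangle\{e\}}}q_e\big]=\frac1{|E|}\sum_{e=(u,v)}(\bar\pi_uq_e-\bar\pi_vq_e)\ge\operatorname{drift}(\Gamma).\tag{2}$$
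Thus every rule for this learner has gap at least $\operatorname{drift}(\Gamma)$. ∎

### Proof of Theorem 5.1

A set *separates* two points if it contains exactly one of them.

**Lemma A.1.** *Let $\mathcal S$ be a definable family of subsets of $\mathbb R^W$, let $\Delta,k\ge1$, and let $\epsilon>0$. There is an integer $R$ with the following property. Take any finite multigraph with degrees at most $\Delta$, with at most $k$ members of $\mathcal S$ attached to each edge, and any map $\theta:V\to\mathbb R^W$. Then there is a random map $\varphi:V\to V$ such that:*

*(i) $\varphi(v)\in\mathrm{Ball}(v,R)$ for every $v$.*

*(ii) For every edge $uv$, with probability at least $1-\epsilon$, no set attached to it separates $\theta(\varphi(u))$ and $\theta(\varphi(v))$.*

*Proof.* We use induction on $W$, for all $\mathcal S,\Delta,k,\epsilon$ at once. The case $W=0$ is trivial. For $W\ge1$, write points as $(z,w)\in\mathbb R^{W-1}\times\mathbb R$.

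*Step 1: Describing the sets by thresholds.* By Fact 3.2(a), there is an $N\ge1$ such that every fiber $\{w:(z,w)\in S_a\}$ has at most $N$ boundary points. Let $\xi_{a,i}(z)$ be the $i$-th smallest boundary point, or $0$ if there are fewer than $i$. These *boundary functions* are definable in $(a,z)$.

The *sign vector* of $(z,w)$ for $S_a$ is $(\operatorname{sign}(w-\xi_{a,i}(z)))_{i\le N}\in\{-1,0,1\}^N$. For each possible sign vector $\sigma$, define the *base set*
$$B_{a,\sigma}=\{z:\ \text{some }(z,w)\in S_a\text{ has sign vector }\sigma\}.$$
For fixed $z$, the values of $w$ with a given sign vector form an empty set, a point, or an interval containing no boundary point. Therefore a point $(z,w)$ with sign vector $\sigma$ lies in $S_a$ if and only if $z\in B_{a,\sigma}$.

*Step 2: Making the order of the thresholds consistent.* Put $r=\lceil4Nk/\epsilon\rceil$ and $M=\sum_{i=0}^r\Delta^i$. Let $\Xi(u)$ be the collection of boundary functions of the sets attached to edges at $u$. Let $\mathcal B(u)$ consist of the base sets of those sets, together with
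$$\{z:\xi(z)<\xi'(z)\}\qquad\text{for all }\xi,\xi'\in\Xi(u).$$
All these sets belong to one definable family in $\mathbb R^{W-1}$ that depends only on $\mathcal S$. Also $|\mathcal B(u)|\le k_1:=\Delta k3^N+(\Delta kN)^2$.

Form a new instance on the same graph. For every $u$, attach $\mathcal B(u)$ to every edge that meets $\mathrm{Ball}(u,r)$. Each edge receives at most $2Mk_1$ sets. Apply the induction hypothesis to the first $W-1$ coordinates of $\theta$, with error $\epsilon/(4M\Delta)$. We obtain a radius $R'$ and a random map $\psi$. Write $\theta(\psi(v))=(z_v,w_v)$.

Call $u$ *good* if no member of $\mathcal B(u)$ separates two of the points $z_v$ with $v\in\mathrm{Ball}(u,r)$. The ball is connected and meets at most $M\Delta$ edges. So $u$ is good with probability at least $1-\epsilon/4$.

*Step 3: Choosing a simultaneous maximum.* Each boundary function $\xi$ gives two *upper sets* of vertices,
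$$H^{>}_\xi=\{v:w_v>\xi(z_v)\},\qquad H^{\ge}_\xi=\{v:w_v\ge\xi(z_v)\}.$$
Let $u$ be good. Any two functions $\xi,\xi'\in\Xi(u)$ compare in the same way at all $z_v$ with $v\in\mathrm{Ball}(u,r)$. If they are equal there, their corresponding upper sets coincide on the ball. If $\xi<\xi'$ there, then on the ball
$$H^>_{\xi'}\subseteq H^\ge_{\xi'}\subseteq H^>_\xi\subseteq H^\ge_\xi.$$
Thus the upper sets of $\Xi(u)$, restricted to $\mathrm{Ball}(u,r)$, form a chain.

Draw one radius $j$ uniformly from $\{0,\dots,r-1\}$, independently of $\psi$. For good $u$, intersect the upper sets of $\Xi(u)$ with $\mathrm{Ball}(u,j)$, and choose $\chi(u)$ in the smallest nonempty intersection. If all are empty, or if $u$ is not good, put $\chi(u)=u$. For good $u$ and every upper set $H$ of $\Xi(u)$,
$$\chi(u)\in H\iff\operatorname{dist}(u,H)\le j.\tag{3}$$
Set $\varphi=\psi\circ\chi$ and $R=R'+r$. Then (i) holds.

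For (ii), fix an edge $uv$. With probability at least $1-\epsilon/2$ both ends are good, and we condition on such a $\psi$. The sets attached to this edge have at most $2Nk$ upper sets $H$. For each one, $\operatorname{dist}(u,H)$ and $\operatorname{dist}(v,H)$ differ by at most one or are both infinite. By (3), $H$ separates $\chi(u)$ and $\chi(v)$ for at most one value of $j$.

Hence, except with probability $2Nk/r\le\epsilon/2$, the points $\theta(\varphi(u))$ and $\theta(\varphi(v))$ have the same sign vector for each attached set. Both $\chi(u)$ and $\chi(v)$ lie in $\mathrm{Ball}(u,r)$, so $z_{\chi(u)}$ and $z_{\chi(v)}$ also lie in the same base sets. By Step 1, no attached set separates the two points. ∎

We now prove the theorem. Fix $\epsilon>0$. By Fact 3.2(b), the family of sets $\{a:c\in S_a\}$, indexed by $c$, has finite VC dimension. Apply uniform convergence [24] separately to tests with a plus sign and tests with a minus sign. This gives an integer $\Delta$ such that, for independent draws $b_1,\dots,b_\Delta$ from any finitely supported distribution on signed tests,
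$$\mathbb E\sup_c\Big|\frac1\Delta\sum_{i=1}^\Delta b_i(c)-\mathbb E\,b_1(c)\Big|\le\epsilon.\tag{4}$$
Take $R$ from Lemma A.1 for $\Delta$, $k=1$ and $\epsilon$. Put $\lambda=\sum_{i=0}^R\Delta^i$, and let $\Gamma$ be $\lambda$-coherent.

We build a $\Delta$-regular graph $\Gamma'$ over $\Gamma$. Choose an integer $K\ge1$ divisible by every $\Delta\deg(v)^{\Delta-1}$. For each $v$ and each ordered $\Delta$-tuple of half-edges at $v$, with repetition allowed, create $K/(\Delta\deg(v)^{\Delta-1})$ vertices. Give each of them a copy of every entry of the tuple.

Each original half-edge now has exactly $K$ copies. Match the copies of $h$ with those of $\bar h$, keeping directions and tests. The projection $P:\Gamma'\to\Gamma$ maps edges to edges.

If $v'$ is a uniform vertex of $\Gamma'$, then $P(v')$ has probability proportional to its degree. Given $P(v')$, the half-edges of $v'$ are independent and uniform among those at $P(v')$. Writing $D'$ for the averages in $\Gamma'$, (4) gives
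$$\mathbb E_{v'}\sup_c\big|D'_{v'}(c)-D_{P(v')}(c)\big|\le\epsilon.\tag{5}$$

The projection of $\mathrm{Ball}(v',R)$ is connected and has at most $\lambda$ vertices. Choose $\theta(v')$ common to its lists. Apply Lemma A.1 to $\Gamma'$, and put $c_{v'}=\theta(\varphi(v'))$. Since $v'\in\mathrm{Ball}(\varphi(v'),R)$, we have $c_{v'}\in L(P(v'))$.

For some outcome of $\varphi$, at most an $\epsilon$ fraction of the edges have different test values at their two ends. For this outcome, $2\,\mathbb E_{v'}D'_{v'}(c_{v'})\le\epsilon$. By (1) and (5),
$$\operatorname{drift}(\Gamma)\le2\,\mathbb E_{v'}D_{P(v')}(c_{v'})\le3\epsilon.$$
Theorem 4.4 gives $\rho_\lambda\le3\epsilon$. Since $\rho_\lambda$ is nonincreasing in $\lambda$, it tends to zero. ∎

### Proof of Corollary 5.2

The sets $\{\theta:p_\theta(y\mid x)>\tau\}$, indexed by $(x,y,\tau)$, form a definable family. Theorems 5.1 and 4.4 give a $\lambda$ and a rule with gap at most $\beta\epsilon$ for their indicators. Since $p=\int_0^1\mathbf 1[p>\tau]\,d\tau$, the same bound holds for the probabilities. Apply Proposition 4.2(a). ∎

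### Proof of Theorem 5.3

Let $\Gamma$ be $\lambda$-coherent. Draw $v_0$ with probability proportional to its degree. For $i=1,\dots,\lambda$, draw a uniform half-edge $h_i$ at $v_{i-1}$, and let $v_i$ be the vertex of $\bar h_i$. This walk is stationary. Its reversal, which starts at $v_\lambda$ and follows $\bar h_\lambda,\dots,\bar h_1$, has the same distribution.

Since $b_{h_i}+b_{\bar h_i}=0$, every model $c$ satisfies
$$\sum_{i=1}^\lambda\big(D_{v_{i-1}}(c)+D_{v_i}(c)\big)=\sum_{i=1}^\lambda\big(D_{v_{i-1}}(c)-b_{h_i}(c)\big)+\sum_{i=1}^\lambda\big(D_{v_i}(c)-b_{\bar h_i}(c)\big).$$
By coherence, some model $c^*$, depending on the walk, lies in all the lists $L(v_i)$. By (1) and stationarity, the left side at $c^*$ has expectation at least $\lambda\operatorname{drift}(\Gamma)$.

On the right, $D_{v_{i-1}}(c)$ is the conditional mean of $b_{h_i}(c)$ given the past. By Fact 3.1, the supremum over $c$ of the first sum has expectation at most $2\lambda\mathfrak R_\lambda$. The second sum is the first sum for the reversed walk, so it obeys the same bound. Therefore $\operatorname{drift}(\Gamma)\le4\mathfrak R_\lambda$. Apply Theorem 4.4 and Proposition 4.2(b). ∎

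### Proof of Corollary 5.4

If each $\phi_i$ depends only on earlier signs, then $\mathbb E\|\sum_{i\le\lambda}\sigma_i\phi_i\|^2\le\lambda$. Hence $\mathfrak R_\lambda\le B/\sqrt\lambda$, and Theorem 5.3 gives the upper bound.

For the lower bound, use labels $\{0,1\}$ and put $\phi(x,0)=0$. Let $T$ contain records $t_i=(x_i,1)$ for $i\le2\lambda$, where the $\phi(x_i,1)$ are the standard basis vectors. Add any number of records with $\phi=0$. The learner minimizes the logistic loss subject to $\|\theta\|\le B$, and breaks ties by least norm.

Let $J=\{i:t_i\in U\}$. By strict convexity, symmetry and monotonicity, the learner returns $\theta_i=B/\sqrt{|J|}$ for $i\in J$, and $\theta_i=0$ otherwise. For $U\in N_\lambda(T)$ we have $\sum_i\theta_i=B\sqrt{|J|}\ge B\sqrt\lambda$. So the ensemble on $T$ has logit $s\ge B/(2\sqrt\lambda)$ at some $x_i$.

The ensemble on $T\setminus\{t_i\}$ has logit $0$ there. The two probabilities of label $0$ have ratio $(1+e^s)/2\ge e^{s/2}$. ∎

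### Proof of Theorem 5.5

For each $\lambda$, take a finite connected $40$-regular graph $G_\lambda$ of girth greater than $10\lambda$. Such graphs exist by Erdős and Sachs [12]. Direct the edges arbitrarily. The feature space is the disjoint union of the edge sets.

For a vertex $w$ of $G_\lambda$ and an edge $e=(u,v)$ of $G_\lambda$, put
$$h_w(e)=1\iff\operatorname{dist}(w,u)<\operatorname{dist}(w,v)\ \text{ and }\ \operatorname{dist}(w,u)\le\lambda.$$
On the other graphs $h_w$ is zero. Let $\mathcal H$ consist of all the $h_w$.

*VC dimension.* Suppose nine edges are shattered. Some $h_{w_0}$ equals $1$ on all of them. They therefore lie in one $G_\lambda$, with their tails within distance $\lambda$ of $w_0$. The ball $\mathrm{Ball}(w_0,2\lambda)$ contains these edges and every $w$ that gives them a nonzero pattern. By the girth bound, this ball induces a tree whose distances agree with those of $G_\lambda$.

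The pattern of such a $w$ is determined by two things. The first is the component containing $w$ after the nine edges are cut from the tree, which gives $10$ possibilities. The second is the set of tails within distance $\lambda$ of $w$.

Balls in a tree cannot shatter three vertices. To see this, let $a_1$ be the one of $a_1,a_2,a_3$ nearest to their median. From any center, the path to $a_2$ or the path to $a_3$ passes through the median. So a ball containing both also contains $a_1$.

By the Sauer–Shelah lemma, there are at most $1+9+36=46$ sets of tails. The number of patterns is thus at most $1+10\cdot46<2^9$, a contradiction.

*Drift.* Make $G_\lambda$ a test graph with $q_e(h)=h(e)$ and $L(v)=\{h_w:\operatorname{dist}(w,v)\le\lambda\}$. It is $\lambda$-coherent, because any vertex $w$ of a connected set of at most $\lambda+1$ vertices gives a common classifier $h_w$.

Let $\operatorname{dist}(w,v)\le\lambda$. By the girth bound, all but at most one of the neighbors of $v$ are farther from $w$ than $v$ is. On the edges to these neighbors, $h_w$ equals $1$ if $v$ is the tail and $0$ if $v$ is the head. For any choice from the lists, all but at most $|V|$ half-edges therefore have these values. Hence
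$$\operatorname{drift}(G_\lambda)\ge1-|V|/|E|=0.95.$$

*The attack.* Use the learner from the lower bound in Theorem 4.4, with $t_{e,b}$ the record with feature $e$ and label $b$. The construction for $G_\lambda$ only prescribes the learner on nonempty sets of records from $G_\lambda$. One learner therefore serves all $\lambda$.

By (2), every $\lambda$-removal rule has training sets $T,T'$ that differ only in the label of the record with some feature $e$, and
$$\Pr_{h\sim\pi_T}[h(e)=1]-\Pr_{h\sim\pi_{T'}}[h(e)=1]\ge0.95.$$
This proves (a).

At $e$, the probability ensemble on $T$ gives label $0$ probability at most $0.1+0.8\cdot0.05=0.14$. The score ensemble gives it at most $1/(1+9^{0.9})<0.14$. The same bounds hold for label $1$ on $T'$. The ensemble on $T\cap T'$ gives one of the labels probability at least $1/2$. So the record with feature $e$ has PDTP at least $\ln(0.5/0.14)>1.2$ in $T$ or in $T'$. ∎

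### Proof of Corollary 6.1

A deterministic attack is a decision tree of depth $k$ with a fixed finite branching factor. It is specified by a bounded number of query points and output bits. The condition that it accepts $\theta$ is definable in $\theta$ and these data. The acceptance sets thus form a definable family. Apply Theorems 5.1 and 4.4 and Proposition 4.2(c). ∎

### Proof of Theorem 6.2

For (a), we use the experts of Ben-David, Pál and Shalev-Shwartz [5]. Fix a choice of attacks $q_1,\dots,q_\lambda$ as in the definition of $\mathfrak R_\lambda$. Run in order, they ask at most $\lambda k$ queries.

For each set $I$ of at most $d$ query positions, define an expert that answers these queries. It follows Littlestone's algorithm, reverses the prediction at the positions in $I$, and feeds its own answers back as labels. If its answers become inconsistent with $\mathcal M$, it answers $0$ from then on. There are at most $(\lambda k+1)^d$ experts.

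The output of $q_i$ against a fixed expert lies in $\{0,1\}$ and depends only on $\sigma_1,\dots,\sigma_{i-1}$. For every sign sequence and every classifier, some expert reproduces all of that classifier's answers: take $I$ to be the positions of the algorithm's mistakes.

Each expert's signed sum $Z$ satisfies $\mathbb E\,e^{sZ}\le e^{\lambda s^2/2}$. The expected maximum over the experts is therefore at most $\sqrt{2\lambda d\ln(\lambda k+1)}$. Divide by $\lambda$ and apply Theorem 5.3.

For (b), take a complete query tree of depth $k$ in which every path is realized, and take $T=\{t_1,\dots,t_k\}$. Let $\mathcal A(U)$ realize the path whose $i$-th answer is $\mathbf 1[t_i\in U]$. Under any rule, some $t_i$ is removed from $T$ with probability at most $\lambda/k$. The attack follows the tree and outputs the $i$-th answer. It accepts with probability at least $1-\lambda/k$ on $T$, and never accepts on $T\setminus\{t_i\}$. ∎
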